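# Allocation of Indivisible Items with Preference Graphs: When Is Agreement the Worst Case?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ agents whose preferences over indivisible items are given by directed acyclic graphs. An agent's dissatisfaction counts the items of her graph for which she receives neither the item nor a better one. We ask whether agents with individual graphs can be worse off than agents who share a common graph.

For out-forests and every $k\ge3$ they can, by an unbounded factor. For bounded width, agreement is asymptotically the worst case. If all graphs have width at most $w$, each agent can be guaranteed at most $1+O(w^3/\log k)$ times the optimal maximum dissatisfaction of $k$ copies of herself. For a bounded number of disjoint paths the loss is additive and polylogarithmic in $k$.

For $k,w\ge2$ we also show that the best bound on the maximum dissatisfaction valid for all graphs of width at most $w$ is
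$$\tfrac12(k-1)w+O\big(\min\{w\log^3k,\ k\log^2(kw)\}\big).$$
An allocation meeting this bound can be found in expected polynomial time.

## 1 Introduction

A familiar intuition in fair division is that the hardest instances are those in which everybody wants the same things. We test this intuition in the preference graph model of Chiarelli et al. [6]. There, each agent specifies a partial order on the items she approves of. She suffers one unit of dissatisfaction for every such item for which she gets nothing at least as good.

In the illustration used in [6], parents divide presents among $k$ kids. Suppose the parents want to make a promise before reading the wish lists. If every kid ranks her wishes linearly, they can promise at most $k-1$ complaints per kid, by letting the kids choose in turn. Identical rankings show that no better promise is possible.

Partial orders are easier for the kids to state, but may be harder to satisfy. If up to $w$ presents can be mutually incomparable, choosing in turn guarantees only $(k-1)w$ complaints. Kids with a common partial order can roughly halve this number, because the one who chooses first along one chain can choose last along another. With individual orders, the chains of one kid cut across the chains of the others, and this argument breaks down. This leads to our question.

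> *Can agents with individual preference graphs be promised as little dissatisfaction as agents with a common preference graph?*

We show that the answer is asymptotically yes for bounded width, and no without a bound on the width. Table 1 collects the results. One consequence is that width two is almost free: it allows a guarantee of $k+O(\log^3k)$, compared with $k-1$ for linear orders.

| Setting | Common graph | Individual graphs |
|---|---|---|
| width $\le w$, worst total dissatisfaction | $w\binom k2$ | $w\binom k2$ (Prop. 2) |
| width $\le w$ with $w\ge2$, worst maximum dissatisfaction | $\lceil (k-1)w/2\rceil$ | $(k-1)w/2+O(\min\{w\log^3k,\,k\log^2(kw)\})$ (Thm 10) |
| at most $w$ disjoint paths | $\mu$ | $\le\mu+O(\min\{k,w^2\}\log^3(kw))$ (Thm 12) |
| width $\le w$ | $\mu$ | $\le\mu+O(w^3k/\log k)$ (Thm 13) |
| certain out-forests, $k\ge3$ | $\mu\le 6k-8$ | arbitrarily large (Thm 4) |

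*Table 1: Overview of results. In the last three rows, $\mu$ is the optimal maximum dissatisfaction when all $k$ agents have the graph of the agent under consideration.*

**Related work.** The complexity of minimizing dissatisfaction is studied in [6] for individual graphs and in [7, 8] for a common graph. The two settings differ already at width two. Minimizing the maximum dissatisfaction is then polynomial for a common graph [7], but NP-hard for individual graphs consisting of two paths [6]. To our knowledge, the optimal values in the two settings have not been compared before.

The benchmark $\mu$ is Budish's maximin share [4], expressed as a dissatisfaction. The number of dominated items is a submodular function, so a constant fraction of the maximin *satisfaction* is attainable [3]. Such a guarantee allows a dissatisfaction proportional to the number of items, whereas our error terms do not depend on that number.

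The closest earlier bound that we know comes from rainbow matchings. For an agent with two long chains, the pairs of items whose ranks add up to $d$ form a matching of size $d+1$. Thus a theorem of Munhá Correia, Pokrovskiy and Sudakov [11, Theorem 1.5] yields the guarantee $k+O(k^{15/16})$ for width two. We reduce this error to $O(\log^3k)$ and treat every width.

Our problem is also a bipartite matching problem with one budget per agent. General rounding methods for such problems leave some vertices unmatched [5, 9] or add capacity [10]. Here capacity cannot be added, and a single unserved chain can be arbitrarily expensive.

Our main rounding argument combines Hall's theorem with two known tools: sampling by effective resistances, due to Spielman and Srivastava [12], and the self-balancing walk of Alweiss, Liu and Sawhney [1]. Our second rounding argument starts with iterative rounding in the manner of Grandoni, Ravi and Singh [9], and repairs the outcome using multiplicative weights [2].

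Section 2 fixes the notation, and Section 3 contains the lower bounds. Section 4 proves the two rounding theorems, which Section 5 applies to graphs of bounded width.

## 2 Formal framework

There are $k\ge2$ agents. Agent $i$ has a directed acyclic *preference graph* $G_i=(V_i,A_i)$ whose vertices are items. An item $u$ *dominates* $v$ in $G_i$ if there is a directed path, possibly of length zero, from $u$ to $v$. An *allocation* $\pi$ gives the agents pairwise disjoint sets of items. The *dissatisfaction* $\delta_\pi(i)$ is the number of items in $V_i$ that no item of $\pi(i)$ dominates in $G_i$.

The *width* of a graph is the largest size of a set of items none of which dominates another. We study two quantities.

- $\mu_k(G)$ is the minimum of $\max_i\delta_\pi(i)$ when all $k$ agents have the graph $G$.
- $F(k,w)$ is the least $d$ such that any $k$ graphs of width at most $w$ admit an allocation with $\max_i\delta_\pi(i)\le d$.

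We write $\log$ for the binary logarithm. All constants in $O(\cdot)$ are absolute.

**Example.** Let $G_1$ have the arcs $(a,b),(c,d)$ and let $G_2$ have the arcs $(a,d),(c,b)$. Then $\mu_2(G_1)=\mu_2(G_2)=1$. To have dissatisfaction at most $1$, each agent needs one of $a$ and $c$. If agent 1 gets $a$, both agents also need $d$. If she gets $c$, both also need $b$. So disagreement can hurt.

Suppose all graphs have width at most $w$. By Dilworth's theorem, we can partition each $V_i$ into $w$ chains, some possibly empty. We write each chain from best to worst and extend it by sufficiently many *dummy* items that appear nowhere else. The resulting $kw$ sequences are called *lists*. Every item lies on at most one list of each agent, and hence on at most $k$ lists.

The *rank* of an item on a list is the number of items preceding it. Its *cost* is the number of non-dummy items preceding it. An *assignment* selects one item from every list, with all selected items distinct. The cost of an agent is the sum of the costs of her $w$ selections.

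After the dummies are discarded, an assignment becomes an allocation in which each agent's dissatisfaction is at most her cost. Equality holds if her graph is a disjoint union of paths and these paths are her chains.

A *plan* for a set of lists is an array with $k$ rows and one column per list, in which each column is a permutation of $0,\dots,k-1$. Reading the entries as ranks, a plan for the lists of one agent describes disjoint bundles for $k$ copies of that agent.

## 3 Common graphs, parity, and out-forests

We first determine the worst case for a common graph.

**Lemma 1.** *Any $w\ge2$ lists can be split into groups of size two or three, each with a plan, so that every choice of one row per group has total sum at most $\lceil(k-1)w/2\rceil$.*

*Proof.* Use pairs and at most one triple. For a pair, take the rows $(r,k-1-r)$. For the triple, take
$$(r,\ r+\lfloor k/2\rfloor,\ k-1-2r)\quad\text{for }0\le r<\lceil k/2\rceil,$$
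$$(r+\lceil k/2\rceil,\ r,\ k-2-2r)\quad\text{for }0\le r<\lfloor k/2\rfloor.$$
Each column is a permutation, and each of these rows has sum at most $\lceil3(k-1)/2\rceil$. ∎

**Proposition 2.** *Any $k$ graphs of width at most $w$ admit an allocation with $\delta_\pi(i)\le(i-1)w$ for all $i$. The resulting bound $w\binom k2$ on the total dissatisfaction is best possible, even for a common graph. For $w\ge2$, the maximum of $\mu_k(G)$ over graphs of width at most $w$ is $\lceil(k-1)w/2\rceil$.*

*Proof.* Let the agents in turn take the maximal remaining items of their graphs. Each takes at most $w$ items and dominates everything in her graph that was not taken earlier. This proves the first claim.

Now let the common graph consist of $w$ paths with $k$ items each. At most $r+1$ agents dominate an item of rank $r$ (cf. [8, Lemma 4]). So the total dissatisfaction is at least $w\binom k2$, and the maximum is at least $\lceil(k-1)w/2\rceil$. Conversely, placing the plans of Lemma 1 side by side shows that $\mu_k(G)\le\lceil(k-1)w/2\rceil$ for every $G$ of width at most $w$. ∎

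Individual graphs can be strictly worse. The next argument adapts Euler's proof that a cyclic Latin square of even order has no transversal.

**Proposition 3.** *If $k$ and $w$ are even, then $F(k,w)\ge(k-1)w/2+1$.*

*Proof.* The items are the pairs $(r,s)$ with $0\le r<k$ and $s\in\mathbb Z_w$. For each $s$, agents $2,\dots,k$ have the path $((r,s))_r$, and agent 1 has the path $((r,s+r))_r$.

Suppose every agent has dissatisfaction at most $(k-1)w/2$. We may assume that each agent gets at most one item from each of her paths. A path contributes the rank of that item, or $k$ if there is none. There are $kw$ paths and $w$ items of each rank, so the total is at least $w\binom k2$. Equality must hold. Hence every path is served, every item is used, and every agent has dissatisfaction exactly $(k-1)w/2$.

Agents $2,\dots,k$ use $k-1$ items with each second coordinate. If agent 1 gets rank $r_s$ on her path $s$, then $s\mapsto s+r_s$ must therefore permute $\mathbb Z_w$. It follows that $\sum_sr_s\equiv0\pmod w$. But $(k-1)w/2\equiv w/2\pmod w$, a contradiction. ∎

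Without a bound on the width, the common graph gives no guarantee at all.

**Theorem 4.** *For all $k\ge3$ and $n\ge1$ there are pairwise isomorphic out-forests $G_1,\dots,G_k$ with $\mu_k(G_i)\le6k-8$ such that every allocation has maximum dissatisfaction at least $n$. For $k\ge4$ they are out-trees.*

*Proof.* All graphs begin with a common path of $k-3$ items, called the stem. For each pair $i<j$, create five items $a,b,c,d,e$. Add the arcs $(a,b),(a,c),(d,e)$ to $G_i$ and the arcs $(a,d),(a,e),(b,c)$ to $G_j$. If $k\ge4$, make the roots of these small stars children of the last stem item. Call the leaves of the small stars in $G_i$ *critical* for $i$.

For all $i<j$, all $u$ critical for $i$ and all $v$ critical for $j$, create $2n$ further items. They are children of $u$ in $G_i$ and children of $v$ in $G_j$.

The resulting forests are isomorphic and have $k$ levels. The first $k-1$ levels contain $k-3+5(k-1)=6k-8$ items. Giving one level to each of $k$ copies of an agent shows that $\mu_k(G_i)\le6k-8$.

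In any allocation, at least three agents get no stem item. Consider two of them, $i<j$, and their five items. If $i$ does not get $a$ but dominates $b$ and $c$, then she holds both, and $j$ fails to dominate $c$. If $j$ does not get $a$ but dominates $d$ and $e$, then $i$ fails to dominate $e$. So one of the two has an undominated critical item.

This holds for any two of the three agents, so at least two agents have undominated critical items. These two items have $2n$ common children, and each of the two agents dominates only those children that she receives. One of them receives at most $n$. ∎

## 4 Rounding on lists

In this section each of the $k$ agents has $w$ lists. Our first theorem says that plans made separately by the agents can be realized together, with a small loss in every rank.

**Theorem 5.** *Let the lists of each agent be partitioned into groups of size at most $m$, and let a plan be given for each group. Put*
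$$J=\lceil\log k\rceil,\qquad \beta=\lceil8\ln(32k^2w)\rceil,\qquad c=1024m\beta^2,\qquad \Delta=(J+2)c,$$
*so that $\Delta=O(m\log k\log^2(kw))$. In expected polynomial time one can choose a row of every plan and an assignment such that each list $\ell$ gets an item of rank at most $r_\ell+\Delta$, where $r_\ell$ is its entry in the chosen row.*

If $\Delta\ge k$, it suffices to give every list one of its first $k$ items. This is possible by Hall's theorem, since each item lies on at most $k$ lists. From now on we assume $\Delta<k$.

We replace each rank by a probability distribution on acceptable items, which occasionally jumps far up the list. These jumps connect the items well enough to absorb the imbalance created by choosing rows.

Let $q=\lceil k/c\rceil$. On each list, let the *block* $B_0$ consist of the first $(J+1)c$ items, and let $B_1,\dots,B_q$ be the following blocks of $c$ items each. Put $B_a=B_0$ for $a<0$. Let $W$ be the set of items lying in a block of some list. Then $|W|\le2k^2w$.

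Let $s$ be a random variable that equals $2^j$ with probability $2^{-j-2}$ for $0\le j\le J$, and equals $0$ otherwise. Then $\Pr(s=0)\ge1/2$ and $\mathbb Es=(J+1)/4$. Consequently,
$$\sum_{a=1}^q\Pr(a-s=a')\le1\quad(a'\ge1),\qquad\sum_{a=1}^q\Pr(a-s\le0)\le\frac{J+1}4.\tag{1}$$

For a list $\ell$ and $0\le r<k$, put $a=\lfloor r/c\rfloor+1$. Let $\nu_{\ell,r}\in\mathbb R^W$ be the distribution obtained by drawing $s$ and then a uniform item of the block $B_{a-s}$ of $\ell$. Its entries are at most $1/c$, and it is supported on ranks at most $r+\Delta$.

Each $a$ arises from at most $c$ values of $r$, so (1) gives $\sum_r\nu_{\ell,r}(v)\le1$ for every item $v$. Define
$$\lambda=\frac1k\sum_{\ell,r}\nu_{\ell,r},\qquad M=\frac1k\sum_{\ell,r}\nu_{\ell,r}\nu_{\ell,r}^{\mathsf T},\qquad L=I-M.$$
The entries of $\lambda$ are the row sums of $M$, and they are at most $1$. With the positive semidefinite matrices $C(\nu)=\operatorname{diag}(\nu)-\nu\nu^{\mathsf T}$, we have
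$$L=\operatorname{diag}(\mathbf1-\lambda)+\frac1k\sum_{\ell,r}C(\nu_{\ell,r}).\tag{2}$$

The next lemma is a bound on effective resistances. It holds however the lists of different agents intersect.

**Lemma 6.** *Let $\rho=16(J+2)/c$. The matrix $L$ is positive definite, and every probability vector $\nu$ on $W$ with entries at most $1/c$ satisfies*
$$\sum_v\nu(v)p_v^2\le\rho\,p^{\mathsf T}Lp\qquad\text{for all }p\in\mathbb R^W.$$
*In particular, $\nu^{\mathsf T}L^{-1}\nu\le\rho$ and $C(\nu)\preceq\rho L$.*

*Proof.* The form $p^{\mathsf T}Lp$ is the average over the agents $i$ of
$$Q_i(p)=\|p\|^2-\sum_{\ell\text{ of }i}\ \sum_r\langle\nu_{\ell,r},p\rangle^2.$$
So it suffices to treat one $Q_i$. Let $\bar p$ equal the mean of $p$ on each block of agent $i$, and let it be zero elsewhere. Then $\|p\|^2=\|p-\bar p\|^2+\|\bar p\|^2$.

Fix a list $\ell$ of $i$. Let $z_a$ be the mean of $p$ on its block $B_a$, and put
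$$D_j=2^{-j}\sum_{a=1}^q(z_a-z_{a-2^j})^2.$$
The variance of $z_{a-s}$ is at least $\sum_j2^{-j-3}(z_a-z_{a-2^j})^2$. Together with (1), this gives
$$\sum_r\langle\nu_{\ell,r},p\rangle^2\le c\sum_{a=1}^q(\mathbb Ez_{a-s})^2\le c\Big(\sum_{a=1}^qz_a^2+\frac{J+1}4z_0^2-\frac18\sum_jD_j\Big).$$
The list contributes $c\big(\sum_{a=1}^qz_a^2+(J+1)z_0^2\big)$ to $\|\bar p\|^2$. Its contribution to $Q_i(p)-\|p-\bar p\|^2$ is therefore at least $\frac c8\big(z_0^2+\sum_jD_j\big)$.

Now fix $0\le a\le q$. Let $y_j$ be the average of $z$ over the integers in $(a-2^j,a]$, and let $y'_j$ be its average over the preceding $2^j$ integers. By the Cauchy–Schwarz inequality, $(y_j-y'_j)^2\le D_j$. Moreover,
$$y_0=z_a,\qquad y_{j+1}=(y_j+y'_j)/2,\qquad y'_J=z_0,$$
where the last equality holds because $2^J\ge q$. Telescoping gives $|z_a|\le|z_0|+\sum_{j=0}^J\sqrt{D_j}$, and hence $z_a^2\le(J+2)\big(z_0^2+\sum_jD_j\big)$. We conclude that
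$$Q_i(p)\ge\|p-\bar p\|^2+\frac2\rho\|\bar p\|_\infty^2.$$
Thus $Q_i$ is positive definite, and
$$\sum_v\nu(v)p_v^2\le\frac2c\|p-\bar p\|^2+2\|\bar p\|_\infty^2\le\rho\,Q_i(p).$$
The last two assertions follow because both $\langle\nu,p\rangle^2$ and $p^{\mathsf T}C(\nu)p$ are at most $\sum_v\nu(v)p_v^2$. ∎

Next we reduce the exponentially many inequalities of Hall's theorem to two conditions.

**Lemma 7.** *Choose a rank $r_\ell<k$ for every list, and put*
$$\nu_\ell=\nu_{\ell,r_\ell},\qquad b=\sum_\ell\nu_\ell-\lambda,\qquad L'=\operatorname{diag}(\mathbf1-\lambda)+\sum_\ell C(\nu_\ell).$$
*If $\|L^{-1}b\|_\infty\le1/8$ and $L'\succeq L/4$, then some assignment gives every list $\ell$ an item in the support of $\nu_\ell$.*

*Proof.* Let $X\subseteq W$ have indicator vector $x$. For every vector $p$,
$$x^{\mathsf T}Lp=\sum_{v\in X}(1-\lambda_v)p_v+\sum_{v\in X,\ u\notin X}M_{vu}(p_v-p_u).$$
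All coefficients $1-\lambda_v$ and $M_{vu}$ are nonnegative. Comparing $p=L^{-1}b$ with $p=x$, we obtain $x^{\mathsf T}b\le\frac14x^{\mathsf T}Lx\le x^{\mathsf T}L'x$.

The number of lists whose support lies in $X$ is therefore at most
$$\sum_\ell\nu_\ell(X)^2=\sum_\ell\big(\nu_\ell(X)-x^{\mathsf T}C(\nu_\ell)x\big)=|X|+x^{\mathsf T}b-x^{\mathsf T}L'x\le|X|.$$
Hall's theorem applies. ∎

The first condition calls for balanced choices, and the second for random ones. The following variant of the self-balancing walk [1] provides both.

**Lemma 8.** *Let $U_1,\dots,U_T$ be families of $k$ vectors each, every family summing to zero, and let $Y$ be a set of test vectors. Suppose there are at most $N$ vectors altogether, all of Euclidean norm at most $1$, and that $\beta\ge8\ln(8N)$. For every $t$, independently toss a fair coin and draw a uniform member $u'_t$ of $U_t$.*

*There is a random choice of $u_t\in U_t$ with $u_t=u'_t$ whenever coin $t$ shows heads, such that with probability at least $3/4$ we have $|\langle\sum_tu_t,y\rangle|\le\beta$ for all $y\in Y$.*

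*Proof.* Put $S_t=u_1+\dots+u_t$. Let $\mathcal E_t$ be the event that $|\langle S_{j-1},u\rangle|\le\beta$ for all $j\le t$ and all $u\in U_j$. If coin $t$ shows tails and $\mathcal E_t$ holds, choose $u\in U_t$ with probability $(1-\langle S_{t-1},u\rangle/\beta)/k$. Otherwise take $u'_t$.

We show by induction that
$$\mathbb E\big[\mathbf1_{\mathcal E_t}e^{\langle\theta,S_t\rangle}\big]\le e^{2\beta\|\theta\|^2}\qquad\text{whenever }\|\theta\|\le1.\tag{3}$$
This is clear for $t=0$. For the induction step, let $\Sigma=\frac1k\sum_{u\in U_t}uu^{\mathsf T}$, so that $\Sigma\preceq I$. Condition on a history of the first $t-1$ steps for which $\mathcal E_t$ holds. Each $u$ is then chosen with probability
$$\frac1k\Big(1-\frac{\langle S_{t-1},u\rangle}{2\beta}\Big)\le\frac3{2k}.$$
So $u_t$ has conditional mean $-\Sigma S_{t-1}/(2\beta)$, and $\langle\theta,u_t\rangle^2$ has conditional mean at most $\frac32\theta^{\mathsf T}\Sigma\theta$.

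Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\langle\theta,S_t\rangle}$ is at most
$$\exp\big(\langle\theta',S_{t-1}\rangle+\tfrac32\theta^{\mathsf T}\Sigma\theta\big),\qquad\text{where }\theta'=\theta-\frac{\Sigma\theta}{2\beta}.$$
From $\Sigma^2\preceq\Sigma$ and $\beta\ge1$ we get $\|\theta'\|^2\le\|\theta\|^2-\frac3{4\beta}\theta^{\mathsf T}\Sigma\theta$. As $\mathcal E_t\subseteq\mathcal E_{t-1}$, the induction hypothesis for $\theta'$ proves (3).

For $\|y\|\le1$, Markov's inequality and (3) with $\theta=\pm y/4$ give
$$\Pr\big(\mathcal E_t\text{ and }|\langle S_t,y\rangle|>\beta\big)\le2e^{-\beta/8}\le\frac1{4N}.$$
If the conclusion of the lemma fails, this event occurs either for some $t<T$ and $y\in U_{t+1}$, or for $t=T$ and some $y\in Y$. A union bound completes the proof. ∎

We also use the matrix Chernoff bound [13, Theorem 1.1] in the following form. Consider finitely many independent random positive semidefinite $d\times d$ matrices of norm at most $R$, whose expectations add up to $\eta I$. Their sum has an eigenvalue at most $\eta/2$ with probability at most $d\,e^{-\eta/(8R)}$.

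*Proof of Theorem 5.* Since $J+2\le\beta$, we have $m\rho\le1/(64\beta)$. To a row $(r_\ell)_{\ell\in g}$ of the plan of a group $g$, associate the vector
$$u=\sum_{\ell\in g}\Big(\nu_{\ell,r_\ell}-\frac1k\sum_r\nu_{\ell,r}\Big).$$
The $k$ vectors of a plan sum to zero, because its columns are permutations. The vectors of the chosen rows will sum to the vector $b$ of Lemma 7.

Lemma 6 gives $\|L^{-1/2}u\|\le2m\sqrt\rho$. The lists of a group are disjoint, so $\|u\|^2\le2m/c$. Hence
$$\Phi(u)=\Big(\frac{L^{-1/2}u}{3m\sqrt\rho},\ \sqrt{\frac c{4m}}\;u\Big)$$
has norm at most $1$. Choose the rows by applying Lemma 8 to the vectors $\Phi(u)$. As test vectors, use all $(L^{-1/2}\nu_{\ell,r}/\sqrt\rho,\,0)$ and all $(0,e_v)$, where $e_v$ is the unit vector of $v\in W$. We may take $N=4k^2w$.

With probability at least $3/4$, the vectors $b$ and $p=L^{-1}b$ satisfy
$$|\langle\nu_{\ell,r},p\rangle|\le3m\rho\beta\le\frac3{64}\quad\text{for all }\ell,r,\qquad\|b\|_\infty\le\beta\sqrt{\frac{4m}c}=\frac1{16}.$$
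The first bound gives $|(Mp)_v|\le\frac3{64}\lambda_v\le\frac3{64}$ for every $v$. Since $p=b+Mp$, it follows that $\|p\|_\infty\le1/8$.

For each group $g$, consider the matrix $L^{-1/2}\big(\sum_{\ell\in g}C(\nu_{\ell,r_\ell})\big)L^{-1/2}$ if its coin shows heads, and the zero matrix otherwise. These matrices are independent, since each depends only on the coin and the uniform draw of its group. By Lemma 6, they have norm at most $m\rho$.

Add the constant matrix $\frac12L^{-1/2}\operatorname{diag}(\mathbf1-\lambda)L^{-1/2}$, split into equal summands of norm at most $m\rho$. By (2), the expectations add up to $I/2$. The sum itself is at most $L^{-1/2}L'L^{-1/2}$ in the semidefinite order. Thus $L'\succeq L/4$, except with probability at most $|W|e^{-4\beta}\le1/4$.

So Lemma 7 applies with probability at least $1/2$. The walk uses only inner products of the vectors $\Phi(u)$, which are rational and computable in polynomial time. We repeat it until a bipartite matching algorithm finds the required assignment. ∎

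Theorem 5 loses $\Delta$ on every list, which is too much when there are few agents and many lists. The next theorem covers that case. Let $\operatorname{avg}_i$ be the expected cost of agent $i$ when each of her lists gets a uniformly random one of its first $k$ items.

**Theorem 9.** *An assignment in which every agent $i$ has cost at most $\operatorname{avg}_i+O(k\log^2(kw))$ can be found in polynomial time.*

*Proof.* We first serve almost all lists at no extra cost, and then serve the remaining ones.

*Serving almost all lists.* Join every list to its first $k$ items by edges of weight $1/k$. This is a fractional matching of total weight $kw$ in which agent $i$ has cost $\operatorname{avg}_i$. Put $q=k+1$.

In each round, freeze the edges of weight $0$ or $1$. Among the fractional matchings with these frozen weights, move to an extreme point subject to the $q$ equations that preserve the total weight and the agents' costs. Let $H$ be the set of edges that are still fractional. If $|H|\le2q$, set them to zero and stop.

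Otherwise, since we are at an extreme point, at least $|H|-q$ vertices incident with $H$ are saturated. Each of them has degree at least two in $H$. The sum of $\deg_H(v)-2$ over the vertices of degree at least two is therefore at most $2q$. So at most $6q$ edges of $H$ meet a vertex of degree at least three. Set these edges to zero, leaving paths and cycles.

Put $\sigma=|H|/(2q)>1$. A path or cycle with $n>\sigma$ edges can be cut into pieces of at most $\sigma$ edges by removing at most $2n/\sigma$ edges. So, after setting at most $4q$ further edges to zero, every fractional component has at most $\sigma$ edges. This ends the round.

At the next extreme point, at most $q$ of these components still contain fractional edges. Indeed, by integrality of the bipartite matching polytope, each such component admits a nonzero perturbation that is feasible in both directions. Any $q+1$ of these perturbations would have a nonzero combination preserving the $q$ equations.

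Hence $|H|$ is at least halved in each round. A round loses weight at most $10q$ and increases no cost. We end with a matching that misses $D=O(k\log(kw))$ lists and costs agent $i$ at most $\operatorname{avg}_i$.

*Serving the remaining lists.* Put $h=\lfloor\log(kw)\rfloor+1$ and $\tau=4kh$. Each agent has a weight $\omega_i$, initially $1$. To serve one more list, put
$$\alpha_i=\frac{\omega_i}{\sum_j\omega_j},\qquad t_i=\Big\lceil\frac4{\alpha_i+1/k}\Big\rceil.$$
Call the first $t_i$ items on each list of agent $i$ *admissible* for that list. If every list spreads one unit evenly over its admissible items, each item receives at most $\sum_i1/t_i\le1/2$. So any $n$ lists have at least $2n$ admissible items in total.

Search for an augmenting path from an unserved list, breadth first and through admissible items. Until a free item is found, the number of lists reached at least doubles in every step. Hence there is an augmenting path containing at most $h$ lists, each of which receives an admissible item. Augment along it.

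If $n_i$ of these lists belong to agent $i$, her cost grows by at most $a_i=n_i(t_i-1)$. By the choice of $t_i$, we have $a_i\le\tau$ and $\sum_i\alpha_ia_i\le4h$. Multiply $\omega_i$ by $1+a_i/\tau$, which is at least $2^{a_i/\tau}$. The sum of the weights grows by a factor of at most $1+1/k$.

After $D$ augmentations, every weight is at most $ke^{D/k}$. The total increase in any agent's cost is therefore at most $\tau(\log k+2D/k)=O(k\log^2(kw))$. ∎

## 5 Preference graphs of bounded width

We can now determine the best promise that depends only on $k$ and $w$, up to a lower-order term.

**Theorem 10.** *For all $k,w\ge2$,*
$$\Big\lceil\frac{(k-1)w}2\Big\rceil\le F(k,w)\le\frac{(k-1)w}2+O\big(\min\{w\log^3k,\ k\log^2(kw)\}\big).$$
*In particular, $F(k,w)=(\frac12+o(1))(k-1)w$ whenever $kw\to\infty$ with $k,w\ge2$. An allocation meeting the upper bound can be found in expected polynomial time.*

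*Proof.* The lower bound is in Proposition 2. The chain partitions can be computed by bipartite matching. Since $\operatorname{avg}_i\le(k-1)w/2$, Theorem 9 gives the error $O(k\log^2(kw))$. For $w>k^2$ this is also $O(w)$.

For $w\le k^2$, apply Theorem 5 with $m=3$ to the plans of Lemma 1. Each agent then has cost at most $\lceil(k-1)w/2\rceil+w\Delta$, where $\Delta=O(\log^3k)$. ∎

Many graphs allow much less dissatisfaction than the worst graph of the same width. We therefore go on to compare each agent with copies of herself.

**Lemma 11.** *Let $G$ be partitioned into $w$ chains. Its lists have a plan in which the bundle described by each row has dissatisfaction at most $\mu_k(G)$.*

*Proof.* Take an optimal allocation to $k$ copies of the agent. On each list, sort the copies by the best item they hold there, placing those without an item last. Give them the ranks $0,\dots,k-1$ in this order. Each copy still dominates everything she dominated before. ∎

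**Theorem 12.** *If each $G_i$ is a disjoint union of at most $w$ paths, there is an allocation with*
$$\delta_\pi(i)\le\mu_k(G_i)+O\big(\min\{k,w^2\}\log^3(kw)\big)\qquad\text{for all }i.$$

*Proof.* Use the paths as chains, so that cost equals dissatisfaction. Applying Theorem 5 with $m=w$ to the plans of Lemma 11 gives the error $w\Delta=O(w^2\log^3(kw))$. Moreover, $\operatorname{avg}_i$ is the mean cost of the rows of such a plan, and so it is at most $\mu_k(G_i)$. Theorem 9 gives the other bound. ∎

For general graphs this argument fails, because one step down a chain can forfeit the domination of a large part of another chain. We first modify the plans so that they withstand such steps.

**Theorem 13.** *If each $G_i$ has width at most $w$, there is an allocation with*
$$\delta_\pi(i)\le\mu_k(G_i)+O(w^3k/\log k)\qquad\text{for all }i.$$
*This allocation also satisfies $\delta_\pi(i)\le\big(1+O(w^3/\log k)\big)\mu_k(G_i)$ for all $i$.*

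*Proof.* If $\log k<2w^2$, Proposition 2 gives $\delta_\pi(i)\le kw\le2w^3k/\log k$. So, for the first claim, assume $\log k\ge2w^2$. Let $\Delta$ be as in Theorem 5 with $m=w$, and put
$$t=\Big\lfloor\frac{\log k}{2w^2}\Big\rfloor,\qquad s=\lceil k/t\rceil.$$
Fix an agent with graph $G$, and start with her plan from Lemma 11. Write $\operatorname{rk}(v)$ for the rank of $v$ on her list containing it.

*Links.* A *checkpoint* is a non-dummy item whose rank is smaller than $k$ and divisible by $s$. For each checkpoint $y$ and each other list of this agent containing an item that dominates $y$, let $x$ be the last such item on that list. Call $(x,y)$ a *link*. There are at most $w^2t$ links.

*Modifying the plan.* A *move* lowers one entry of a column from $r'$ to some $r<r'$, and increases the entries $r,\dots,r'-1$ of that column by one. The array remains a plan. If $n$ moves have been made so far, no entry exceeds its original value by more than $n$.

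Fix a topological order of $G$, and process the links $(x,y)$ in the order of their items $x$. A row is *endangered* for $(x,y)$ if, in the column of $x$, its original entry is at most $\operatorname{rk}(x)$ and its current entry exceeds $\operatorname{rk}(x)-\Delta$. Treat the endangered rows one by one. Whenever such a row has an entry larger than $\operatorname{rk}(y)$ in the column of $y$, lower it to $\operatorname{rk}(y)$ by a move.

If $n$ moves precede this link, the endangered rows have distinct entries in the interval $(\operatorname{rk}(x)-\Delta,\ \operatorname{rk}(x)+n]$. So there are at most $n+\Delta$ of them, and each link at most doubles $n+\Delta$. The total number $n^*$ of moves thus satisfies
$$n^*+\Delta\le2^{w^2t}\Delta\le\sqrt k\,\Delta.$$

Once $(x,y)$ has been processed, entries at most $\operatorname{rk}(x)$ in the column of $x$ never change again. To see this, consider a later link $(x',y')$ with $y'$ on the list of $x$. In the topological order, $y'$ comes after $x'$ and hence after $x$. So $\operatorname{rk}(y')>\operatorname{rk}(x)$, and the moves for this link affect only entries at least $\operatorname{rk}(y')$.

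*The modified plan tolerates a shift.* Fix a row, and let $S$ be its original bundle. Let $S'$ contain, from each list, an item whose rank exceeds the final entry of the row by at most $\Delta$. Suppose that $S$ leaves $f$ non-dummy items of a list $\ell$ undominated. These are the first $f$ items of $\ell$. We claim that $S'$ leaves at most $f+s+n^*+\Delta$ non-dummy items of $\ell$ undominated.

Let $r$ be the least multiple of $s$ with $r\ge f$, so that $r<f+s$. The claim is clear if $\ell$ has at most $r$ non-dummy items. It is also clear if $r\ge k$, since $S'$ contains an item of $\ell$ of rank less than $k+\Delta$. Otherwise, the item $y$ of rank $r$ is a checkpoint, and some $v\in S$ dominates it. If $v$ is not on $\ell$, there is a link $(x,y)$ with $x$ on the list of $v$ and $\operatorname{rk}(v)\le\operatorname{rk}(x)$. There are three cases.

1. *The item $v$ lies on $\ell$.* Then the final entry in column $\ell$ is at most $r+n^*$.
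2. *The row was endangered for $(x,y)$.* Its entry in column $\ell$ was at most $r$ just after it was treated, so the final entry is again at most $r+n^*$.
3. *The row was not endangered for $(x,y)$.* Its final entry in the column of $x$ is then at most $\operatorname{rk}(x)-\Delta$. Hence $S'$ dominates $x$, and therefore $y$.

The claim holds in each case. Summing over the lists, the dissatisfaction of $S'$ is at most
$$\mu_k(G)+w\big(s+\sqrt k\,\Delta\big).$$
Here $s=O(w^2k/\log k)$. Since $w\le k$, we also have $\Delta=O(w\log^3k)$. So the error is $O(w^3k/\log k)$. Applying Theorem 5 to the modified plans of all agents proves the first claim.

For the second claim, suppose that $|V_i|\ge k-1$. One of $k$ copies of agent $i$ gets none of the first $k-1$ items in a topological order of $G_i$, and so dominates none of them. Thus $\mu_k(G_i)\ge k-1$, and the additive bound implies the multiplicative one. If $|V_i|<k-1$, then $\mu_k(G_i)=|V_i|\ge\delta_\pi(i)$. ∎

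## 6 Conclusion

For graphs of bounded width and many agents, individual preferences cost asymptotically no more than common ones. This holds both in the worst case and for each agent's own graph. Without a bound on the width, it fails already for three agents with out-forests.

The constants in Theorem 5 are large, and we do not know whether any of our error terms is tight. Proposition 3 exceeds the common-graph value by only one. Is $F(k,w)\le\lfloor(k-1)w/2\rfloor+1$ for all $k,w\ge2$? For fixed width, can the error in Theorem 13 be made polylogarithmic, as it is for disjoint paths?
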